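# The Exact Worst-Case Loss of Stationary Policies in Deterministic Optimal Control with Nonpositive Costs

Claude

*Autonomous unpublished manuscript*

We study infinite horizon deterministic control problems with a nonpositive cost per stage and an arbitrary state space. In the undiscounted case we construct a stationary policy whose loss, at every state of finite optimal cost, is at most $\epsilon$ plus the outer Lebesgue measure of an explicit set of cost levels. We show that this measure is the exact worst case. Corresponding results are proved for nonstationary policies, and for discounted problems with finite optimal cost. The bound extends the theorem of Bertsekas and Shreve on countable state spaces. Their question whether countability can simply be dropped has a negative answer, even with two controls, a compact state space, and continuous data.

## 1. PROBLEM FORMULATION AND MAIN RESULTS

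Bertsekas and Shreve [1] proved that an undiscounted deterministic problem with nonpositive costs and countably many states has an $\epsilon$-optimal stationary policy for every $\epsilon>0$. They left the uncountable case open. We determine how much can be lost by the use of a stationary policy on an arbitrary state space.

The model is that of [1]. The system is

$$x_{k+1}=f(x_k,u_k),\qquad u_k\in U(x_k),\qquad k=0,1,\dots, \tag{1}$$

where $S$ and $C$ are nonempty sets, $f:S\times C\to S$, and each $U(x)$ is a nonempty subset of $C$. A finite or infinite sequence $\{x_0,u_0,x_1,\dots\}$ satisfying (1) is *admissible*. Given $g:S\times C\to[-\infty,0]$ and $\alpha\in(0,1]$, the cost of an infinite admissible sequence is

$$\sum_{k=0}^\infty\alpha^kg(x_k,u_k). \tag{2}$$

A *control law* is a function $\mu$ with $\mu(x)\in U(x)$ for all $x\in S$. No measurability is required. A *policy* is a sequence $\pi=(\mu_0,\mu_1,\dots)$ of control laws, and it is *stationary* if they all coincide. We write $\pi^k=(\mu_k,\mu_{k+1},\dots)$. The cost of the sequence generated from $x$ by $u_k=\mu_k(x_k)$ is denoted by $J_\pi(x)$, or by $J_\mu(x)$ when $\pi=(\mu,\mu,\dots)$. Put

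$$J^*(x)=\inf_\pi J_\pi(x),\qquad V(x)=-J^*(x)\in[0,\infty].$$

A policy is *optimal at $x$* if $J_\pi(x)=J^*(x)$. It is *$\epsilon$-optimal* if $J_\pi\le J^*+\epsilon$ wherever $V$ is finite and $J_\pi\le-1/\epsilon$ elsewhere.

Every admissible sequence is generated by some policy, and therefore Bellman's equation holds:

$$V(x)=\sup_{u\in U(x)}\{-g(x,u)+\alpha V[f(x,u)]\}. \tag{3}$$

In particular the numbers $\alpha^kV(x_k)$, which we call the *levels* of an admissible sequence, never increase.

Fix any countable set $D\subset S$, possibly empty, and let

$$R=\{x\in S\setminus D\mid V(x)<\infty\text{ and no policy is optimal at }x\}.$$

Note that $V>0$ on $R$. Our bounds involve three subsets of $(0,\infty)$.

- $\Gamma$ is the set of values $V(x)$ at those $x\in R$ for which the supremum in (3) is not attained.
- $\Lambda$ is the set of positive numbers $\alpha^j\lim_k\alpha^kV(x_k)$, where $j\in\mathbb Z$ and $\{x_0,u_0,\dots\}$ is an admissible sequence with all its states in $R$.
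- $B$ is the set of positive numbers that lie in no quiet open interval. An interval $I\subset(0,\infty)$ is *quiet* if $g(x,u)=0$ whenever $x\in R$, $u\in U(x)$, $f(x,u)\in R$, and both $\alpha^jV(x)$ and $\alpha^{j+1}V[f(x,u)]$ lie in $I$ for some $j\in\mathbb Z$.

The integer $j$ plays no role when $\alpha=1$. In all cases $\alpha\Lambda=\Lambda$, $\alpha B=B$, and $B$ is closed in $(0,\infty)$.

Let $\lambda$ and $\lambda^*$ denote Lebesgue measure and outer measure. For $E\subset(0,\infty)$ and $t\ge0$ define

$$m_E(t)=\lambda^*(E\cap(0,t]).$$

The two propositions below are proved in Section 2.

**PROPOSITION 1.** *Let $\epsilon>0$.*

*(a) Let $\alpha=1$ and $E=(\Gamma\cup\Lambda)\cap B$. There is a stationary policy $\pi$ such that*

$$J_\pi(x)\le J^*(x)+m_E[V(x)]+\epsilon\min\{1,V(x)\}\qquad\text{if }V(x)<\infty, \tag{4}$$

$$J_\pi(x)\le-1/\epsilon+m_E(\epsilon+1/\epsilon)\qquad\text{if }V(x)=\infty. \tag{5}$$

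*(b) Let $\alpha=1$ and $E=\Lambda\cap B$. There is a policy $\pi$, not necessarily stationary, that satisfies (4) and (5).*

*(c) Let $\alpha<1$, let $V$ be finite everywhere, and let $E=\Lambda\cap B$. There is a stationary policy $\pi$ such that*

$$J_\pi(x)\le J^*(x)+m_E[V(x)]+\epsilon V(x),\qquad\forall x\in S. \tag{6}$$

*In each case $\pi$ can be chosen so that it is also optimal at every state at which some policy is optimal.*

Thus, for $\alpha=1$, an $\epsilon$-optimal stationary policy exists whenever $(\Gamma\cup\Lambda)\cap B$ has measure zero. If $S$ is countable, the choice $D=S$ makes this set empty.

The next proposition shows that the measure terms in (4) and (6) cannot be reduced. We write $\bar A$ for the closure of $A$ in $(0,\infty)$. A *randomized* policy draws $u_k$ from a probability distribution $\mu_k(x_k)$ on $U(x_k)$, and its cost is the expectation of (2).

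**PROPOSITION 2.** *Let $A\subset(0,\infty)$ be nonempty, and let $P\subset A$ and $Q\subset\bar A$. If $\alpha<1$, assume that $P=\emptyset$, $\alpha A=A$, and $\alpha Q=Q$. Then there is a problem with discount factor $\alpha$, at most continuum many states, and countably many controls, in which*

$$V(S)=A\cup\{0\},\qquad\Gamma\subset P,\qquad\Lambda\subset Q,\qquad B\subset\bar A,$$

*and in which, for every $t\in A$,*

$$\sup_{V(x)=t}[J_\pi(x)-J^*(x)]\ \ge\ \begin{cases}m_Q(t)&\text{for every policy }\pi,\\ m_{P\cup Q}(t)&\text{for every stationary policy }\pi.\end{cases} \tag{7}$$

*These inequalities hold for randomized policies as well. If $P=\emptyset$, two controls suffice.*

To compare the two results, let $\alpha=1$ and prescribe arbitrary sets $\Gamma_0,\Lambda_0$ and a nonempty closed set $B_0$ in $(0,\infty)$. Apply Proposition 2 with $A=B_0$, $P=\Gamma_0\cap B_0$, and $Q=\Lambda_0\cap B_0$. Together with Proposition 1, it shows that the largest value of

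$$\inf_\mu\ \sup_{V(x)\le t}[J_\mu(x)-J^*(x)],\qquad t\in B_0,$$

over problems with $\Gamma\subset\Gamma_0$, $\Lambda\subset\Lambda_0$, and $B\subset B_0$ is exactly

$$\lambda^*\big((\Gamma_0\cup\Lambda_0)\cap B_0\cap(0,t]\big).$$

Parts (b) and (c) are sharp in the same sense. In an individual problem the loss may of course be smaller.

Proposition 2 already answers the question of [1]. The following direct argument shows that compactness of $S$ and continuity of $f$ and $g$ do not change the answer.

**Counterexample.** Let $\alpha=1$ and $U(x)=C=\{s,c\}$. Take any sequence $1\ge r_1>r_2>\cdots$ tending to $0$, and put $Z=\{0,r_1,r_2,\dots\}$. A state is a function $x$ from the nonempty finite words over $C$ into $Z$ such that

$$\sum_{n=1}^\infty x(u_1\cdots u_n)\le1\qquad\text{for all }u_1,u_2,\ldots\in C.$$

Define $g(x,u)=-x(u)$, and let $f(x,u)$ be the function $\omega\mapsto x(u\omega)$. In the product topology $S$ is compact and metrizable, and $f$ and $g$ are continuous. Also $-1\le J^*\le0$. We claim that

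$$\sup_{x\in S}[J_\pi(x)-J^*(x)]=1\qquad\text{for every policy }\pi.$$

Hence no policy, stationary or not, is $\epsilon$-optimal for any $\epsilon<1$.

Fix $\pi$, and for $0\le t<1$ put

$$h_k(t)=\inf\{-J_{\pi^k}(x)\mid V(x)\ge t\}.$$

States with $V(x)\ge t$ exist because $r_n\to0$. Each $h_k$ is nondecreasing, and $h_k(0)=0$.

For $r\in Z$ and $y\in S$ with $V(y)+r\le1$, let $r*y$ be the state from which both controls lead to $y$ at cost $-r$. The states $0*y$ show that $h_k\le h_{k+1}$, so $h=\lim_kh_k$ exists. If $t+2r<1$ and $V(y)\ge t$, then either $V(0*y)\ge t+r$, or $r*y$ is a state and $V(r*y)\ge t+r$. Therefore $h_k(t+r)\le h_{k+1}(t)+r$, and in the limit $h(t+r)\le h(t)+r$. Since $h$ is nondecreasing and $r_n\to0$, the function $h$ is continuous on $[0,1)$.

Suppose that $h$ does not vanish identically. By continuity there is $t>0$ with $h(t')<h(t)$ for all $t'<t$. Because $h_k(t)\to h(t)$, we can find $k_0$ and numbers $t_k\in[0,t)$, $k\ge k_0$, such that $t_k\to t$ and $h(t_k)<h_k(t)$. As $h_{k+1}\le h$, there are states $y_k$ with

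$$V(y_k)\ge t_k,\qquad-J_{\pi^{k+1}}(y_k)<h_k(t).$$

Define states $x_k$, $k\ge k_0$, by $x_k(c^{n+1})=x_k(c^ns)=0$ and $x_k(c^ns\omega)=y_{k+n}(\omega)$ for $n\ge0$. From $x_k$ the control $s$ leads to $y_k$ and the control $c$ leads to $x_{k+1}$, both at zero cost. Thus $V(x_k)\ge t$, and so $-J_{\pi^k}(x_k)\ge h_k(t)$. This forces $\mu_k(x_k)=c$ for every $k\ge k_0$. But then $J_{\pi^{k_0}}(x_{k_0})=0$, although $h_{k_0}(t)>0$. This contradiction shows that $h=0$. Hence $h_0=0$, which proves the claim.

We can now say exactly which restrictions on the range of $J^*$, or on a range of $g$ containing zero, can take the place of countability.

**COROLLARY.** *Let $\alpha=1$.*

*(a) Let $A\subset(0,\infty)$. Every problem with $V(S)\subset A\cup\{0,\infty\}$ has an $\epsilon$-optimal stationary policy for each $\epsilon>0$ if and only if $\lambda(\bar A)=0$.*

*(b) Let $W\subset[-\infty,0]$ contain $0$. Every problem in which $g$ takes its values in $W$ has an $\epsilon$-optimal stationary policy for each $\epsilon>0$ if and only if $0$ is an isolated point of $W$.*

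*Proof.* (a) We have $\Gamma\cup\Lambda\subset\bar A$, so sufficiency follows from Proposition 1(a). If $\lambda(\bar A)>0$, then $m_{\bar A}(t)>0$ for some $t\in A$, and we apply Proposition 2 with $P=\emptyset$ and $Q=\bar A$.

(b) If $W\cap(-\delta,0)=\emptyset$, then by (3) every interval shorter than $\delta$ is quiet. So $B=\emptyset$ and Proposition 1(a) applies. If $0$ is not isolated, use the Counterexample with $-r_n\in W$. Q.E.D.

In particular, it is not enough that $J^*$ take only countably many values, as the choice $A=\mathbb Q\cap(0,1]$ shows.

The closest earlier work is [1]. Its Proposition 2, and its Proposition 1 on optimal stationary policies, correspond to the case $R=\emptyset$ of our Proposition 1. We use the latter result in our proof. Deterministic stopping problems on arbitrary state spaces were treated by Dubins and Savage ([5], p. 60) for bounded $J^*$, and the removal of boundedness is noted in [1]. In those problems a nonzero cost is incurred only on termination, so $B=\emptyset$. Counterexample 2 of [1] shows that the term $\epsilon V(x)$ in (6) cannot be replaced by $\epsilon$.

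For stochastic problems with countable state space and finite optimal cost, Ornstein [6] obtained stationary policies with error $\epsilon V$. Van der Wal [8] and van Dawen [7] extended this to rewards of both signs. For Borel state spaces there are results that hold almost everywhere with respect to a given measure; see [4]. Ornstein [6] also showed that his theorem fails for uncountable state spaces, and Blackwell and Ramakrishnan [2] gave a Borel example. Both examples use random transitions. A condition on the set of optimal values appears in Brožek [3], who proves the existence of optimal strategies in countable stochastic reachability games whose values accumulate only at zero. We know of no earlier bound in terms of the Lebesgue measure of a set of levels, and of no earlier deterministic counterexample.

Several of our devices are borrowed. Identity (9) below is the deterministic form of the distinction between thrifty and equalizing strategies in [5]. The use of shortest routes between level sets, and the treatment of states with $J^*=-\infty$, follow [1]. Forming new states from sequences of old ones, so as to defeat every policy at once, is in the spirit of Ornstein's example. Our contribution is the covering of the level axis in Proposition 1 and the differentiation argument that matches it in Proposition 2.

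## 2. PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* We use the following result of Bertsekas and Shreve ([1], Proposition 1).

(BS) *Suppose that at each state some policy is optimal, and that either $\alpha=1$ or $J^*$ is finite everywhere. Then some stationary policy is optimal at all states.*

We may assume that $f(x,u)=x$ whenever $g(x,u)=-\infty$, since this changes neither the functions $J_\pi$ nor the sets $R,\Gamma,\Lambda,B$.

Let $S_f=\{x\mid V(x)<\infty\}$. By (3), admissible sequences that start in $S_f$ remain there and have finite costs. For $x\in S_f$ and $u\in U(x)$ define the *loss*

$$\ell(x,u)=V(x)+g(x,u)-\alpha V[f(x,u)].$$

Then $\inf_u\ell(x,u)=0$, and

$$0\le\ell(x,u)\le V(x)-\alpha V[f(x,u)], \tag{8}$$

with equality on the right when $g(x,u)=0$. For an admissible sequence with $x_0\in S_f$, telescoping gives

$$\sum_{k=0}^\infty\alpha^kg(x_k,u_k)-J^*(x_0)=\sum_{k=0}^\infty\alpha^k\ell(x_k,u_k)+\lim_{k\to\infty}\alpha^kV(x_k). \tag{9}$$

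We call this number the *excess* of the sequence. From each state in $S_f$ there are sequences of arbitrarily small excess.

Put $\delta=\epsilon/5$. Let $w(t)=\min\{1,t\}$ if $\alpha=1$, and $w(t)=t$ if $\alpha<1$. In both cases $w$ is nondecreasing and $\alpha^kw(t)=w(\alpha^kt)$. Let $O$ be the set of states at which some policy is optimal. It contains every state with $V(x)=0$.

The first two lemmas dispose of the states in $O$ and in $D\cap S_f$.

**LEMMA 1.** *There is a control law $\nu_0$ such that $J_{\nu_0}(x)=J^*(x)$ and $f[x,\nu_0(x)]\in O$ for all $x\in O$.*

*Proof.* Consider an optimal sequence from $x\in O$. As long as the costs already incurred are finite, its tail is optimal at the state reached. If a cost $-\infty$ occurs, we may repeat the same state and control forever. So from each $x\in O$ there is an optimal sequence that stays in $O$. Now apply (BS) to the problem with state space $O$ and constraint sets $\{u\in U(x)\mid f(x,u)\in O\}$. Q.E.D.

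**LEMMA 2.** *There are a set $\Omega$ with $O\cup(D\cap S_f)\subset\Omega\subset O\cup S_f$ and a control law $\nu$ such that $f[x,\nu(x)]\in\Omega$ for $x\in\Omega$, $J_\nu=J^*$ on $O$, and*

$$J_\nu(x)\le J^*(x)+\delta w[V(x)],\qquad\forall x\in\Omega\cap S_f.$$

*Proof.* For each $x$ with $0<V(x)<\infty$ and each $n\ge1$, choose a finite admissible sequence $p(x,n)=\{x_0,u_0,\dots,x_m\}$ with $x_0=x$, with $V(x_k)>0$ for $k<m$, and with

$$\alpha^mV(x_m)\le\frac{V(x)}2,\qquad\sum_{k<m}\frac{\ell(x_k,u_k)}{w[V(x_k)]}\le\frac1n.$$

To obtain it, take a sequence of excess $e<V(x)/2$ and cut it at the first level not exceeding $V(x)/2$. Such a level exists by (9). For $k<m$ we have $\alpha^kw[V(x_k)]\ge w[V(x)/2]$. The sum is therefore at most $e/w[V(x)/2]$, which can be made arbitrarily small.

Let $Y$ be the smallest set that contains $D\cap S_f$ and, together with any $x$ having $V(x)>0$, contains all states of all the sequences $p(x,n)$. This set is countable. Put $\kappa=1$ if $\alpha=1$, and $\kappa=1-\alpha$ otherwise. For the states $x\in Y$ with $V(x)>0$, choose integers $n(x)$ with $\sum_x1/n(x)\le\kappa\delta$. Let $K$ be the set of state-control pairs that occur in the selected sequences $p(x,n(x))$. Then

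$$\sum_{(x,u)\in K}\frac{\ell(x,u)}{w[V(x)]}\le\kappa\delta. \tag{10}$$

Consider an auxiliary problem on $Y\cup\{x\mid V(x)=0\}$. Where $V(x)>0$ allow the controls $u$ with $(x,u)\in K$, and where $V(x)=0$ allow all of $U(x)$. Take as cost per stage the nonpositive number $\alpha V[f(x,u)]-V(x)$. An admissible sequence then costs $-V(x_0)+\lim_k\alpha^kV(x_k)$, and concatenating selected sequences makes the limit zero. By (BS) there is a control law $\nu_1$ of the auxiliary problem under which the limit is zero from every initial state.

By (9), the excess in the original problem of a sequence generated by $\nu_1$ is $\sum_k\alpha^k\ell(x_k,u_k)$. Only pairs in $K$ contribute to this sum. If $\alpha=1$, a pair with positive loss occurs at most once, because it strictly lowers $V$. If $\alpha<1$, the occurrences of a pair first used at stage $k$ have total weight at most $\alpha^k/(1-\alpha)$. In either case a pair $(x,u)$ first used at stage $k$ contributes at most

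$$\frac{\alpha^k\ell(x,u)}{\kappa}=\frac{w[\alpha^kV(x)]}{\kappa}\,\frac{\ell(x,u)}{w[V(x)]}\le\frac{w[V(x_0)]}{\kappa}\,\frac{\ell(x,u)}{w[V(x)]}.$$

By (10) the excess is at most $\delta w[V(x_0)]$.

Let $\Omega=O\cup Y$, and let $\nu$ equal $\nu_0$ on $O$ and $\nu_1$ on $Y\setminus O$. Changing to an optimal continuation on entering $O$ cannot increase the cost, so $\nu$ has the required properties. Q.E.D.

Let $N=S_f\setminus\Omega$, so that $N\subset R$. The next lemma shows how an interval of levels can be crossed with a single control law.

**LEMMA 3.** *Let $\tau>0$ and $I=(a,b]$, where $0<a<b$, and where $\alpha b\le a$ if $\alpha<1$. There is a control law $\mu_I$ with the following property. Suppose $x_0\in N$, $j\in\mathbb Z$, and $\alpha^jV(x_0)\in I$, and let $\{x_0,u_0,\dots\}$ be generated by $\mu_I$. Then for some $n\ge1$:*

*(i) $x_k\in N$ and $\alpha^{j+k}V(x_k)\in I$ for all $k<n$;*

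*(ii) $x_n\in\Omega$ or $\alpha^{j+n}V(x_n)\le a$;*

*(iii) $\sum_{k<n}\alpha^{j+k}\ell(x_k,u_k)$ is at most $2\tau$ if $I$ is quiet, and at most $\alpha^jV(x_0)-a+\tau$ otherwise.*

*Proof.* If $I$ is quiet, divide it into finitely many pieces $(a',b']$ of length at most $\tau$. Otherwise regard $I$ as a single piece.

Let $x_0\in N$, and suppose $\alpha^jV(x_0)$ lies in the piece $(a',b']$. By the assumption on $I$, the factor $\alpha^j$ is determined by $x_0$. Call an admissible sequence $\{x_0,u_0,\dots,x_n\}$, $n\ge1$, an *exit path* from $x_0$ if

- $x_k\in N$ and $\alpha^{j+k}V(x_k)\in(a',b']$ for all $k<n$,
- condition (ii) holds, and
- $\alpha^{j+n-1}\ell(x_{n-1},u_{n-1})\le\tau$.

To see that an exit path exists, take a sequence from $x_0$ whose excess $e$ satisfies

$$\alpha^je<\min\{\tau,\ a,\ \alpha^jV(x_0)-a'\}.$$

By (9) there is a first $n$ for which (ii) holds. Then (i) holds, and so does the bound on the last loss. If $I$ is not quiet, this is an exit path. If $I$ is quiet, then $g(x_k,u_k)=0$ for $k<n-1$. The equality case of (8) gives

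$$\alpha^{j+n-1}V(x_{n-1})\ge\alpha^jV(x_0)-\alpha^je>a',$$

and we again have an exit path.

Let $\mu_I(x_0)$ be the first control of a shortest exit path from $x_0$, and define $\mu_I$ arbitrarily at the remaining states. If that path has length $n\ge2$, its tail is an exit path from $x_1$, with $j+1$ in place of $j$ and with the same piece. By induction on the shortest length, the sequence generated by $\mu_I$ from $x_0$ begins with an exit path.

This gives (i) and (ii). By (8), the terms with $k<n-1$ in (iii) add up to at most $\alpha^jV(x_0)-a'$. The last term is at most $\tau$, and (iii) follows. Q.E.D.

From now on let $F=\Gamma\cup\Lambda$ in case (a), and $F=\Lambda$ in cases (b) and (c). Thus $E=F\cap B$.

**LEMMA 4.** *Let $\theta>0$ and $T=(p,q]$, where $0<p<q$. There is a countable family of disjoint intervals $(a,b]\subset T$ such that:*

*(i) each point of $F\cap T$ lies in a member of the family;*

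*(ii) for each $t\in F\cap[p,q)$, some member contains $(t,t+\eta)$ for some $\eta>0$;*

*(iii) the union $H$ of the members that are not quiet satisfies $\lambda(H\cap(0,t])\le m_{E\cap T}(t)+\theta$ for all $t>0$.*

*Proof.* Choose an open set $G\supset E\cap[p,q]$ with $\lambda(G)\le\lambda^*(E\cap T)+\theta$. Among the intervals $(a,b]$ obtained from $T$ by repeated bisection, call *good* those that are quiet or contained in $G$. Our family consists of the maximal good intervals. They are disjoint, and every good interval is contained in one of them.

A point of $F\cap[p,q]$ lies either in $G$ or in a quiet open interval. Hence all sufficiently short bisection intervals whose closures contain that point are good. This proves (i) and (ii). Finally $H\subset G$, and subadditivity of $\lambda^*$ gives

$$\lambda(G\cap(0,t])\le\lambda^*(E\cap T)+\theta-\lambda^*(E\cap T\cap(t,\infty))\le m_{E\cap T}(t)+\theta.$$

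Q.E.D.

We now construct the policy on $\Omega\cup N$. Let $\beta=1/2$ if $\alpha=1$, and $\beta=\alpha$ otherwise. For $j\in\mathbb Z$ put $T_j=(\beta^{j+1},\beta^j]$. Let $\theta_j=\theta_0\beta^{|j|}$ if $\alpha=1$, and $\theta_j=\theta_0\beta^j$ otherwise. Summing geometric series, we see that for $\theta_0>0$ small enough

$$\sum_{j:\ \beta^{j+1}<t}\theta_j\le\delta w(t),\qquad\forall t>0. \tag{11}$$

If $\alpha=1$, apply Lemma 4 to each pair $T_j,\theta_j$, and call the resulting intervals *cells*. Choose numbers $\tau(I)>0$ whose sum over the cells $I\subset T_j$ is at most $\theta_j$. Let $\mu_I$ be given by Lemma 3 with $\tau=\tau(I)$.

If $\alpha<1$, do this for $j=0$ only. As cells in $T_j$ take the intervals $\alpha^jI$, where $I$ is a cell in $T_0$, and put $\tau(\alpha^jI)=\alpha^j\tau(I)$ and $\mu_{\alpha^jI}=\mu_I$. Multiplication by $\alpha^j$ preserves $F$, $E$, and quietness. So the conclusions of Lemmas 3 and 4 hold in every $T_j$.

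For all $k$, define $\mu_k(x)=\nu(x)$ if $x\in\Omega$, and $\mu_k(x)=\mu_I(x)$ if $x\in N$ and $V(x)$ lies in the cell $I$. Call the other states of $N$ *free*. At a free state choose the control as follows.

*Case (a).* The cells cover $\Gamma$, so the supremum in (3) is attained. Use a fixed control with zero loss.

*Case (b).* Choose $\mu_k(x)$ so that $\ell[x,\mu_k(x)]\le2^{-k-1}\delta w[V(x)]$.

*Case (c).* Let $\psi(t)=t/(1+t)$. This function is increasing, and $\psi(t)>\alpha\psi(t/\alpha)$ for $t>0$. Use a fixed control whose loss is at most $\delta\{\psi[V(x)]-\alpha\psi[V(x)/\alpha]\}$.

In cases (a) and (c) these choices do not depend on $k$. On $\Omega$ all assertions of the proposition follow from Lemma 2.

Let $x_0\in N$, let $\{x_0,u_0,\dots\}$ be generated by the policy, and put $t_k=\alpha^kV(x_k)$. Let $n\le\infty$ be the first stage at which the state is in $\Omega$. For $k<n$, either $x_k$ is free, or $t_k$ lies in a cell $I$ and $u_k=\mu_I(x_k)$. For $\alpha<1$ this uses the invariance of the construction under scaling.

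Fix a cell $I$ that contains some $t_k$ with $k<n$, and apply Lemma 3 from the first such stage. Since levels never increase, only finitely many $k<n$ have $t_k\in I$. Their contribution to $\sum_k\alpha^k\ell(x_k,u_k)$ is at most $2\tau(I)$ if $I$ is quiet, and at most $\lambda(I\cap(0,t_0])+\tau(I)$ otherwise. By Lemma 4(iii) and (11), all cells together contribute at most

$$\sum_{j:\ \beta^{j+1}<t_0}[m_{E\cap T_j}(t_0)+3\theta_j]\le m_E(t_0)+3\delta w(t_0). \tag{12}$$

Here we have used the additivity of outer measure over the disjoint measurable sets $T_j$.

The free states contribute at most $\delta w(t_0)$. This is immediate in cases (a) and (b). In case (c) we have $V(x_{k+1})\le V(x_k)/\alpha$, so their contribution is at most

$$\delta\sum_{k=0}^\infty\{\alpha^k\psi[V(x_k)]-\alpha^{k+1}\psi[V(x_{k+1})]\}\le\delta\psi(t_0)\le\delta t_0.$$

If $n<\infty$, the rest of the excess is $\alpha^n[J_\nu(x_n)-J^*(x_n)]$. By Lemma 2 it is at most $\delta w(t_n)\le\delta w(t_0)$.

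If $n=\infty$, the rest of the excess is $t=\lim_kt_k$. Suppose $t>0$. Then $t\in\Lambda\subset F$. By Lemma 4, the point $t$ lies in a cell, and some interval $(t,t+\eta)$ lies in a cell. One of these cells contains $t_k$ for infinitely many $k$, which we have seen to be impossible. Thus $t=0$.

Adding the three contributions, we obtain

$$J_\pi(x)-J^*(x)\le m_E[V(x)]+\epsilon w[V(x)],\qquad\forall x\in S_f. \tag{13}$$

This proves (4) and (6). The same argument proves (13) for every shifted policy $\pi^k$.

It remains to define the policy, when $\alpha=1$, on

$$S_\infty=\{x\notin O\mid V(x)=\infty\}.$$

No sequence from a state in $S_\infty$ has cost $-\infty$. Hence every admissible control at such a state has finite cost and leads into $S_\infty\cup S_f$. Put $L=\epsilon+1/\epsilon$. Call $(z,u)$ an *exit pair* if

$$z\in S_\infty,\qquad u\in U(z),\qquad f(z,u)\in S_f,\qquad-g(z,u)+V[f(z,u)]\ge L.$$

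We claim that an exit pair can be reached from every $x\in S_\infty$. Suppose this fails for $x$. Let $y\in S_\infty$ be reachable from $x$, and take a sequence from $y$ of cost less than $-L-1$. If it enters $S_f$, its cost from its last state in $S_\infty$ onward exceeds $-L$, so the cost incurred before that state is less than $-1$. If it never enters $S_f$, some finite initial part of it costs less than $-1$. In either event $y$ leads to a state of $S_\infty$ at cost less than $-1$. Repeating this step, starting from $x$, produces a sequence of cost $-\infty$. This contradicts $x\notin O$.

For $x\in S_\infty$ and all $k$, let $\mu_k(x)$ be the first control of a fixed shortest sequence from $x$ that ends with an exit pair. From $x$ the policy then uses an exit pair $(z,u)$ after finitely many stages. Put $y=f(z,u)$ and $\rho(t)=t-m_E(t)$. The function $\rho$ is nondecreasing and satisfies $\rho(t+r)\le\rho(t)+r$ for $r\ge0$. Using (13) for the appropriate shifted policy, we obtain

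$$J_\pi(x)\le g(z,u)-\rho[V(y)]+\epsilon\le-\rho[V(y)-g(z,u)]+\epsilon\le-\rho(L)+\epsilon.$$

This is (5). Q.E.D.

*Proof of Proposition 2.* The states will be formal objects, each carrying a number $v(x)\in A\cup\{0\}$. There is a terminal state $\Delta$ with $v(\Delta)=0$, whose only control $s$ leads back to $\Delta$ at zero cost. From states $y,y_0,y_1,\dots$ already formed we form new states of three kinds.

1. A *transfer state* $(a,y)$, where $a\in A$ and $a\ge\alpha v(y)$. It has $v=a$. Its only control $s$ leads to $y$ at cost $\alpha v(y)-a$.

2. A *choice state* $[q;y_0,y_1,\dots]$, where $q\in P$, $v(y_n)\le q$, and $v(y_n)\to q$. It has $v=q$. Its controls are $0,1,2,\dots$, and control $n$ leads to $y_n$ at zero cost. Such states occur only if $\alpha=1$.

3. A *waiting state* $\langle a_0,y_0,a_1,y_1,\dots\rangle$, where $a_n\in A$, the sequence $\alpha^na_n$ is nonincreasing with limit $q\in Q$, and
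$$\alpha^{n+1}v(y_n)\le q,\qquad\alpha^{n+1}v(y_n)\to q.$$
It has $v=a_0$. The control $s$ leads to $y_0$ at zero cost. The control $c$ leads at cost $\alpha a_1-a_0$ to $\langle a_1,y_1,\dots\rangle$, which is again a waiting state because $q/\alpha\in Q$.

Let $S_0=\{\Delta\}$. For each countable ordinal $\xi>0$, let $S_\xi$ consist of $\Delta$ and all states formed from members of $\bigcup_{\zeta<\xi}S_\zeta$. Let $S$ be the union of the $S_\xi$. Every countable subset of $S$ lies in some $S_\xi$, so $S$ is closed under the three constructions. By induction each $S_\xi$, and hence $S$, has at most continuum many elements. The *rank* of a state is the least $\xi$ for which it belongs to $S_\xi$. If $P=\emptyset$, only the controls $s$ and $c$ occur.

**LEMMA 5.** *In this problem $V=v$, $V(S)=A\cup\{0\}$, $\Gamma\subset P$, $\Lambda\subset Q$, and $B\subset\bar A$.*

*Proof.* Every admissible control satisfies $-g(x,u)+\alpha v[f(x,u)]\le v(x)$, so $V\le v$. We prove the reverse inequality by induction on rank. It is immediate for transfer and choice states. At a waiting state, using $c$ for $n$ stages and then $s$ gives

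$$V(x)\ge a_0-\alpha^na_n+\alpha^{n+1}v(y_n),$$

and the right side tends to $a_0$. Thus $V=v$. The states $(a,\Delta)$ show that every value in $A$ occurs.

The supremum in (3) is attained at all states other than choice states, so $\Gamma\subset P$.

The control $c$ never raises the rank, and every other control lowers it except at $\Delta$. An admissible sequence therefore either reaches $\Delta$ or eventually uses only $c$. Its levels tend to $0$ in the first case, and to a point of $Q$ in the second. Since $\alpha Q=Q$, we have $\Lambda\subset Q$.

Finally, an interval disjoint from $A$ is quiet, so $B\subset\bar A$. Q.E.D.

Fix a policy $\pi$, possibly randomized. Only countably many states can be reached from any given state, so its expected costs are well defined. For $t\in A$ put

$$e_k(x)=\alpha^k[J_{\pi^k}(x)-J^*(x)],\qquad\sigma_k(t)=\sup\{e_k(x)\mid\alpha^kV(x)=t\}.$$

Then $0\le\sigma_k(t)\le t$, and the left side of (7) is $\sigma_0(t)$.

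If $t'\le t$ are points of $A$ and $\alpha^{k+1}V(y)=t'$, then $x=(\alpha^{-k}t,y)$ is a transfer state with $e_k(x)=e_{k+1}(y)$. Hence $\sigma_k(t)\ge\sigma_{k+1}(t')$. It follows that $\sigma_k$ decreases with $k$ to a function $\sigma$ that is nondecreasing on $A$.

Fix $\bar t\in A$ and define

$$\phi(q)=\inf\{\sigma(t)\mid t\in A,\ t\ge q\},\qquad0\le q\le\bar t.$$

This function is nonnegative and nondecreasing, and it agrees with $\sigma$ on $A\cap(0,\bar t]$.

Let $A'$ be the set of positive numbers that are accumulation points of $A$ both from the left and from the right. Each point of $\bar A\setminus A'$ is an endpoint of a component of $(0,\infty)\setminus\bar A$, so there are only countably many such points. Let $X=P\cup Q$ if $\pi$ is stationary, and $X=Q$ otherwise.

**LEMMA 6.** *Let $q\in X\cap A'$ and $q<\bar t$. Then $\phi(q)-\phi(t)\ge q-t$ for all $t\in A$ that are less than $q$ and sufficiently close to it.*

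*Proof.* Suppose not. Then there are $t_i\in A$, $i=1,2,\dots$, with $t_i<q$, $t_i\to q$, and

$$2\gamma_i:=\sigma(t_i)+q-t_i-\phi(q)>0. \tag{14}$$

Since $\sigma(t_i)\le t_i$, we have $\phi(q)<q$ and $\gamma_i\le q/2$.

*Case 1 ($q\in P$ and $\pi$ is stationary).* Here $\alpha=1$, and $e_k$ and $\sigma_k$ do not depend on $k$. Choose $y_i$ with $V(y_i)=t_i$ and $e_0(y_i)\ge\sigma(t_i)-\gamma_i$. At the choice state $x=[q;y_1,y_2,\dots]$, the number $e_0(x)$ is an average of the numbers

$$q-t_i+e_0(y_i)\ge\phi(q)+\gamma_i.$$

Therefore $e_0(x)>\phi(q)=\sigma_0(q)$, which contradicts the definition of $\sigma_0$.

*Case 2 ($q\in Q$).* Choose a nonincreasing sequence $b_i\in A$ with limit $q$ such that $\sigma(b_i)<\phi(q)+2^{-i}\gamma_i$. If $q\in A$ we take $b_i=q$. Otherwise such a sequence exists because $q\in A'$ and $\sigma$ is nondecreasing. Next choose $k_1<k_2<\cdots$ such that

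$$\sigma_{k_i}(b_i)\le\phi(q)+2^{-i}\gamma_i. \tag{15}$$

For $k_i\le k<k_{i+1}$ put $a_k=\alpha^{-k}b_i$. Using $\sigma_{k+1}\ge\sigma$, choose a state $y_k$ with

$$\alpha^{k+1}V(y_k)=t_i,\qquad e_{k+1}(y_k)\ge\sigma(t_i)-\gamma_i.$$

For every $k\ge k_1$, the object $x_k=\langle a_k,y_k,a_{k+1},y_{k+1},\dots\rangle$ is a waiting state, the associated limit being $\alpha^{-k}q\in Q$.

Start the system in $x_{k_i}$ at stage $k_i$ and apply $\pi$. Then $e_{k_i}(x_{k_i})$ is the expectation of

$$\Xi=b_i+\sum_{k\ge k_i}\alpha^kg_k,$$

where $g_k$ is the cost incurred at stage $k$. If the control $s$ is never used, then $\Xi=q>\phi(q)$. If $s$ is first used at a stage $k$ with $k_j\le k<k_{j+1}$, then by (14) the conditional expectation of $\Xi$ is

$$b_j-t_j+e_{k+1}(y_k)\ge\phi(q)+\gamma_j.$$

Let $p_i$ be the probability that $s$ is used before stage $k_{i+1}$. The preceding estimates and (15) give

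$$\phi(q)+p_i\gamma_i\le e_{k_i}(x_{k_i})\le\phi(q)+2^{-i}\gamma_i,$$

so $p_i\le2^{-i}$ for every $i$.

The policy depends only on the current state and stage. Starting from $x_{k_i}$ at stage $k_i$, the probability that $s$ is never used is therefore $\prod_{j\ge i}(1-p_j)\ge1-2^{1-i}$. Since $\Xi\ge0$, we obtain

$$(1-2^{1-i})q\le e_{k_i}(x_{k_i})\le\phi(q)+2^{-i}\gamma_i.$$

Letting $i\to\infty$ gives $q\le\phi(q)$, a contradiction. Q.E.D.

By Lebesgue's theorem on monotone functions, $\phi$ is differentiable almost everywhere, its derivative is measurable and nonnegative, and $\int_0^{\bar t}\phi'\le\phi(\bar t)-\phi(0)$. By Lemma 6, $\phi'(q)\ge1$ at each $q\in X\cap A'\cap(0,\bar t)$ at which the derivative exists. Since $X\setminus A'$ is countable,

$$m_X(\bar t)\le\lambda\{q\in(0,\bar t)\mid\phi'(q)\ge1\}\le\int_0^{\bar t}\phi'(q)\,dq\le\sigma(\bar t)\le\sigma_0(\bar t).$$

As $\bar t\in A$ was arbitrary, this proves (7). Q.E.D.
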